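\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{microtype}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\pu}{\textsc{p}\textsubscript{u}}

\title{Covering and packing mixed-integer linear programs with one constraint and uniform bounds: The size of perfect formulations}
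\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small a perfect formulation can be for a covering or packing mixed-integer linear program with one constraint and $n$ semi-continuous variables that share a lower bound~$\ell$ and an upper bound~$c$. Grobben, Moura and Yaman gave a formulation of size $\bigO(n^3)$. We first show that the worst-case extension complexity of the convex hull is $\Theta(n^2)$, and that the lower bound also applies to the polytope behind their formulation. We then determine, for every pair $0\le \ell<c$, the worst case over all right-hand sides up to a factor $\bigO(\log^2 n)$. It lies between $n\kappa/32$ and $\bigO(n\kappa\log^2 n)$, where $\kappa$ is essentially the largest partial quotient in the continued fraction of the fractional part of $\ell/(c-\ell)$, truncated at denominator $n(c-\ell)/c$. For instance, the bounds $(n,2n+1)$ force quadratic size for some right-hand side, whereas most pairs of integer bounds admit nearly linear size for every right-hand side.
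\end{abstract}

\section{Introduction}
We consider the mixed-integer linear program \pu\ given by
\begin{align}
\min\;\; & \sum_{i\in[n]} v_ix_i+\sum_{i\in[n]} f_iy_i \notag\\
\text{s.t.}\;\; & \sum_{i\in[n]} x_i\ge d, \label{demand}\\
& \ell y_i\le x_i\le cy_i & \forall i\in[n], \label{bounds}\\
& y_i\in\{0,1\} & \forall i\in[n], \label{binary}
\end{align}
where $n\ge2$, $[n]=\{1,\dots,n\}$, and $0\le\ell<c$ and $d>0$ are real numbers. In supplier selection, $d$ is a demand, and all $n$ suppliers impose the same minimum order quantity~$\ell$ and the same capacity~$c$. We write $X^{\ge}$ for the set defined by \eqref{demand}--\eqref{binary}. Reversing~\eqref{demand} gives the packing set $X^{\le}$, and imposing equality gives $X^{=}$.

An \emph{extended formulation} of a polytope $Q$ is a linear system whose solution set projects onto~$Q$. Its \emph{size} is its number of inequalities, and the smallest possible size is the \emph{extension complexity} $\xc(Q)$. A \emph{perfect formulation} of a mixed-integer set $X$ is an extended formulation of $\conv(X)$, and we abbreviate $\xc(\conv(X))$ to $\xc(X)$.

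Descriptions of the convex hull in the original variables are known in special cases. For $\ell=0$, the flow cover inequalities of \citet{prw} suffice; see \citet{wy} for generalizations. \citet{constantino} treats positive lower bounds in the uncapacitated case $c\ge d$. When the $y$ variables are unbounded integers, \citet{ac} derive the convex hull from that of integer knapsack sets with two variables. Problem \pu\ itself is solvable in polynomial time, for example by the lot-sizing algorithm of \citet{hmp}.

The closest work is that of \citet[Section~6]{gmy}, who give a formulation for \pu\ with $\bigO(n^3)$ variables and constraints. Call a feasible point \emph{ordered} if, for some $g\in[n]$ with $y_g=1$, it satisfies $x_i=\ell y_i$ for all $i<g$ and $x_i=cy_i$ for all $i>g$. When $v_1\ge\dots\ge v_n$, some optimal solution is ordered, and their construction takes the convex hull of the ordered points. This polytope can be smaller than $\conv(X^\ge)$: for $n=2$ and $(\ell,c,d)=(1,2,3)$, every ordered point has $x_2=2$, although $x=(2,1)$ is feasible. To our knowledge, no smaller formulation and no superlinear lower bound have been published for either polytope.

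\subsection*{Contributions}
We show that the cubic size can be lowered to quadratic and no further. In Section~\ref{sec:decomposition}, a decomposition by the number of selected suppliers gives perfect formulations of size $4n^2+\bigO(n)$. In Section~\ref{sec:lower}, we exhibit an instance with integer data at most $n+4$ that requires $\lfloor n^2/4\rfloor$ inequalities. This bound holds for the convex hull, for the convex hull of the ordered points, and for every polytope in between.

Our main result identifies the bounds $\ell$ and $c$ that cause large formulations. Let
\[
\theta=\frac{\ell}{c-\ell}\qquad\text{and}\qquad \nu=\frac{n}{1+\theta}=\frac{n(c-\ell)}{c}.
\]
Let $p_0/q_0,\,p_1/q_1,\dots$ be the convergents of the continued fraction of $\theta$, with $1=q_0\le q_1<q_2<\cdots$. For rational $\theta$, this is the finite sequence produced by the Euclidean algorithm. Define
\begin{equation}\label{kappa}
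\kappa=\max\left\{1,\ \max_{j}\frac{\min\{q_{j+1},\nu\}}{q_j}\right\},
\end{equation}
where $j$ ranges over the indices for which $q_{j+1}$ exists. We prove that each $X\in\{X^\ge,X^\le,X^=\}$ satisfies
\begin{equation}\label{main}
\frac{n\kappa}{32}\ \le\ \max_{d>0}\ \xc(X)\ \le\ \bigO(n\kappa\log^2n),
\end{equation}
with an absolute implied constant. Thus the size depends on how closely the ratio of the bounds approaches a simple fraction without being equal to it. The magnitude of the data alone does not decide it.

The lower bound in~\eqref{main} is proved in Section~\ref{sec:lower}, using the fooling set method \citep{yannakakis,fkpt}. The upper bound is proved in Sections~\ref{sec:groups} and~\ref{sec:ratio}. It uses sorting networks in the manner of \citet{goemans} and \citet{kp}. The main step is to let one subsystem of size $\bigO(n\log n)$ serve many values of $\sum_i y_i$ at once. Such a subsystem is only a relaxation of the points that it serves, but we show that it stays inside the convex hull of the whole set. Section~\ref{sec:conclusion} lists open questions.

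\section{Decomposition into assignment problems}\label{sec:decomposition}
We write $y(A)=\sum_{i\in A}y_i$ and $a_+=\max\{a,0\}$. We repeatedly use the theorem of \citet{balas} in the following form: polytopes $Q_1,\dots,Q_s$ satisfy
\begin{equation}\label{balas}
\xc\Big(\conv\bigcup_{j\in[s]}Q_j\Big)\le\sum_{j\in[s]}\big(\xc(Q_j)+1\big).
\end{equation}
We also use that passing to a face or a projection does not increase the extension complexity, and we set $\xc(\emptyset)=0$. The first lemma reduces both the covering and the packing set to the equality set.

\begin{lemma}\label{lem:equality}
For $X\in\{X^\ge,X^\le\}$, it holds that $\xc(X^=)\le\xc(X)\le\xc(X^=)+\bigO(n)$.
\end{lemma}
\begin{proof}
The first inequality holds because $\conv(X^=)$ is a face of $\conv(X)$. For the second, split $X^\ge$ into the set $X_1$ of points with $\ell\,y([n])\le d$ and the set $X_2$ of remaining points. On $X_2$, constraint~\eqref{demand} is redundant, so $\conv(X_2)$ is described by~\eqref{bounds}, $0\le y\le1$ and a cardinality constraint.

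A point $(x,y)$ lies in $X_1$ if and only if $x'\le x\le cy$ for some $(x',y)\in X^=$. Replacing $X^=$ by $\conv(X^=)$ in this condition describes $\conv(X_1)$. Indeed, write $x_i=x_i'+\beta_i(cy_i-x_i')$ with $\beta_i\in[0,1]$, and apply this same linear map to every point in a convex decomposition of $(x',y)$. The claim for $X^\ge$ now follows from~\eqref{balas}. For $X^\le$, split according to whether $c\,y([n])\ge d$, and use $\ell y\le x\le x'$.
\end{proof}

In the rest of this section, and in Section~\ref{sec:groups}, we scale $x$ and $d$ so that $\ell=\theta$ and $c=\theta+1$. For every integer $k$, let
\[
h_k=\lfloor d-\theta k\rfloor\qquad\text{and}\qquad\varphi_k=d-\theta k-h_k\in[0,1).
\]
We call $\varphi_k$ the \emph{remainder} of $k$. Consider the set of \emph{types} $\T=\{\tO,\tL,\tS,\tH\}$, which stand for off, low, special and high. Define $N(k)\in\Z^\T$ by
\[
N_\tO(k)=n-k,\qquad N_\tL(k)=k-1-h_k,\qquad N_\tS(k)=1,\qquad N_\tH(k)=h_k.
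\]
A \emph{$k$-assignment} is a map $\tau\colon[n]\to\T$ that takes each value $t\in\T$ exactly $N_t(k)$ times. One exists if and only if $k$ belongs to
\[
\K=\{k\in[n]:\theta k\le d<(\theta+1)k\}.
\]
This set consists of consecutive integers. If $k<k'$ belong to it, then $k>\theta k'/(\theta+1)$, so $k'-k<\nu$. Hence $|\K|\le\nu+1$.

The \emph{point} of a $k$-assignment has $y_i=0$ exactly when $\tau(i)=\tO$, and has $x_i$ equal to $0$, $\theta$, $\theta+\varphi_k$ or $\theta+1$ when $\tau(i)$ is $\tO$, $\tL$, $\tS$ or $\tH$, respectively. Let $V_k\subseteq X^=$ be the set of these points. Let $V_*$ be the possibly empty set of points of $X^=$ with $x=cy$. At a vertex of $\conv(X^=)$, at most one $x_i$ lies strictly between $\ell y_i$ and $cy_i$. Therefore
\begin{equation}\label{union}
\conv(X^=)=\conv\Big(V_*\cup\bigcup_{k\in\K}V_k\Big).
\end{equation}

\begin{theorem}\label{thm:quadratic-upper}
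Each of $X^\ge$, $X^\le$ and $X^=$ has a perfect formulation of size $4n^2+\bigO(n)$.
\end{theorem}
\begin{proof}
The polytope $\conv(V_k)$ is a linear image of the integral transportation polytope of all $z\in\R_{\ge}^{[n]\times\T}$ with row sums $1$ and column sums $N(k)$. Hence $\xc(V_k)\le4n$. If $V_*\neq\emptyset$, its convex hull is given by $x=cy$, $0\le y\le1$ and $y([n])=d/c$. Now apply \eqref{balas}, \eqref{union} and Lemma~\ref{lem:equality}.
\end{proof}

\section{Lower bounds on the size of perfect formulations}\label{sec:lower}
We recall the fooling set bound \citep[see][]{fkpt}, together with its short proof.

\begin{lemma}\label{lem:fooling}
Let $Q$ be a polytope. For each $a\in[s]$, let $P_a\in Q$, and let $\sigma_a$ be an affine function whose minimum over $Q$ is zero. Suppose that $\sigma_a(P_a)>0$ for all $a$, and that $\sigma_a(P_b)\,\sigma_b(P_a)=0$ for all $a\neq b$. Then $\xc(Q)\ge s$.
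\end{lemma}
\begin{proof}
Fix an extended formulation and a lift of each $P_a$. The solutions that project into $\{\sigma_a=0\}$ form a nonempty face that misses the lift of $P_a$. Hence some inequality $e(a)$ is tight on this face and slack at that lift. If $\sigma_a(P_b)=0$, then $e(a)$ is tight at the lift of $P_b$, whereas $e(b)$ is not. Thus $e$ is injective.
\end{proof}

The construction below exploits a near equality $\alpha\ell\approx\gamma c$. Replacing $\gamma$ suppliers at the upper bound by $\alpha$ suppliers at the lower bound then changes the total only slightly. A single further supplier can absorb the effect of $r$ such replacements. We show that every combination of this supplier and the number of replacements needs its own inequality.

\begin{proposition}\label{prop:lower}
Let $\alpha\ge1$, $\gamma\ge0$ and $r\ge1$ be integers with $(\alpha+\gamma)r<n$ and $\eta:=\alpha\ell-\gamma c\neq0$. Let $\zeta>0$ satisfy
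\begin{equation}\label{close}
\zeta+r|\eta|<\min\{c/\alpha,\ c-\ell\}.
\end{equation}
Let $d=\gamma rc+\ell+\zeta+(r\eta)_+$, and suppose that $d\neq a\ell+gc$ for all $a,g\in\{0,\dots,n\}$. If a polytope $Q$ contains the ordered points of $X^=$ and is contained in $\conv(X^\ge)$ or in $\conv(X^\le)$, then
\[
\xc(Q)\ge r\big(n-(\alpha+\gamma)r\big).
\]
\end{proposition}
\begin{proof}
Let $A$ consist of the first $\alpha r$ indices, $C$ of the last $\gamma r$ indices, and $B$ of the remaining ones. For real $t\in[0,r]$, put $\delta_t=d-\gamma rc-t\eta$. Then
\begin{equation}\label{delta}
\ell<\delta_t\le\ell+\zeta+r|\eta|<c.
\end{equation}
For $t\in\{0,\dots,r\}$ and $i\in B$, let $P_{t,i}$ be the point that selects the first $\alpha t$ indices of $A$ at quantity~$\ell$, the index $i$ at quantity $\delta_t$, and the first $\gamma(r-t)$ indices of $C$ at quantity~$c$. These quantities add up to $\gamma rc+t\eta+\delta_t=d$. Hence $P_{t,i}$ is an ordered point of $X^=$.

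We construct a face of $\conv(X^=)$ that contains all these points. First impose $x_j=\ell y_j$ for $j\in A$ and $x_j=cy_j$ for $j\in C$. For a point of $X^=$ on this face, write $a=y(A)$ and $g=y(C)$. Then $x(B)=d-a\ell-gc\neq0$, so $y(B)\ge1$. We may therefore pass to the smaller face on which $y(B)=1$. There,
\[
\ell\le x(B)=\delta_{a/\alpha}-\frac{c}{\alpha}\,(\gamma a+\alpha g-\alpha\gamma r).
\]
By \eqref{close} and \eqref{delta}, the integer in parentheses cannot be positive. Setting it to zero defines a face~$F$. This face contains every $P_{t,i}$, and on it $x(B)=\delta_{y(A)/\alpha}$.

For $t\in[r]$ and $i\in B$, let $A_t=[\alpha t]$ and define
\[
\sigma_{t,i}(x,y)=y(A\setminus A_t)+\frac{\alpha}{\eta}\,(x_i-\delta_ty_i).
\]
Consider a point of $X^=\cap F$. If $y_i=0$, then $\sigma_{t,i}=y(A\setminus A_t)\ge0$. If $y_i=1$, then $x_i=\delta_{y(A)/\alpha}$, and so
\[
\sigma_{t,i}=y(A\setminus A_t)+\alpha t-y(A)=\alpha t-y(A_t)\ge0.
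\]
Thus $\sigma_{t,i}\ge0$ on $F$, and
\[
\sigma_{t,i}(P_{t',i'})=\begin{cases}\alpha\,(t-t')_+&\text{if }i'=i,\\ \alpha\,(t'-t)_+&\text{if }i'\neq i.\end{cases}
\]
We apply Lemma~\ref{lem:fooling} to the face $Q\cap F$ of $Q$, pairing $\sigma_{t,i}$ with $P_{t-1,i}$. We have $\sigma_{t,i}(P_{t,i})=0$ and $\sigma_{t,i}(P_{t-1,i})=\alpha>0$. Take two distinct pairs $(t,i)$ and $(t',i')$. If $i=i'$, we may assume that $t<t'$. If $i\neq i'$, we may assume that $t'\le t$. In both cases $\sigma_{t,i}(P_{t'-1,i'})=0$. Hence $\xc(Q)\ge r|B|$.
\end{proof}

\begin{theorem}\label{thm:quadratic-lower}
Let $\ell=2$, $c=2\lfloor n/2\rfloor+4$ and $d=c-1$. Every polytope that contains the ordered points of $X^=$ and is contained in $\conv(X^\ge)$ or in $\conv(X^\le)$ has extension complexity at least $\lfloor n^2/4\rfloor$.
\end{theorem}
\begin{proof}
Take $\alpha=1$, $\gamma=0$, $r=\lfloor n/2\rfloor$ and $\zeta=1$ in Proposition~\ref{prop:lower}. Then $\eta=2$, and \eqref{close} reads $2r+1<2r+2$. Moreover, $d=2r+3$ is odd, whereas $\ell$ and $c$ are even. Finally, $r(n-r)=\lfloor n^2/4\rfloor$.
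\end{proof}

Together with Theorem~\ref{thm:quadratic-upper}, this shows that the worst-case size is $\Theta(n^2)$. The hard instance is even uncapacitated.

To treat arbitrary bounds, we use standard properties of convergents \citep{khinchin}. Each $p_j/q_j$ is in lowest terms. If it is the last convergent, it equals $\theta$. Otherwise,
\begin{equation}\label{convergent}
0<|q_j\theta-p_j|\le1/q_{j+1}.
\end{equation}
In the latter case, the integers $\gamma=p_j$ and $\alpha=p_j+q_j$ satisfy
\begin{equation}\label{alpha}
\alpha\ell-\gamma c=(c-\ell)(q_j\theta-p_j)\qquad\text{and}\qquad\alpha\le q_j(1+\theta)+1\le2q_j(1+\theta).
\end{equation}

\begin{theorem}\label{thm:ratio-lower}
For all $n\ge2$ and $0\le\ell<c$, there is $d>0$ such that each of $X^\ge$, $X^\le$ and $X^=$ has extension complexity at least $n\kappa/32$. If $\ell$ and $c$ are rational, then $d$ can be chosen rational.
\end{theorem}
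\begin{proof}
If $\kappa<8$, take $d=n(\ell+c)/2$. The face of $\conv(X^=)$ on which every $y_i$ equals one is a polytope of dimension $n-1$, so it needs at least $n$ inequalities.

If $\kappa\ge8$, let $j$ attain the maximum in \eqref{kappa}. Choose $\alpha$ and $\gamma$ as in \eqref{alpha}, and let $r=\lfloor\kappa/8\rfloor\ge\kappa/16$. Since $r\le\nu/(8q_j)$, we have $(\alpha+\gamma)r\le4q_j(1+\theta)r\le n/2$. Since $r\le q_{j+1}/(8q_j)$, we have $r|\eta|\le(c-\ell)/(8q_j)$. On the other hand, $c/\alpha\ge(c-\ell)/(2q_j)$. Thus \eqref{close} holds for all small $\zeta>0$, and the condition on $d$ excludes only finitely many of them. Pick a rational one among the others. Proposition~\ref{prop:lower} gives the bound $rn/2\ge n\kappa/32$.
\end{proof}

These bounds concern formulations whose projection has only feasible vertices. They do not apply to linear programs that merely return the optimal value of \pu\ for nonnegative $v$ and $f$. For such costs, one can drop a selected supplier with the largest $v_i$ and reallocate its quantity as needed, until $\lceil d/c\rceil$ suppliers remain. Only one cardinality then matters, and the arguments of Section~\ref{sec:decomposition} give size $\bigO(n)$.

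\section{Formulations for groups of cardinalities}\label{sec:groups}
Theorem~\ref{thm:quadratic-upper} spends $4n$ inequalities on each $k\in\K$. We now show that certain groups of values of $k$ can share $\bigO(n\log n)$ inequalities. We say that a linear system \emph{serves} a nonempty group $\G\subseteq\K$ if its projection $Q$ onto the $(x,y)$ variables satisfies
\[
\bigcup_{k\in\G}V_k\subseteq Q\subseteq\conv(X^=).
\]
For $A\subseteq\T$, write $N_A(k)=\sum_{t\in A}N_t(k)$ and $z_i(A)=\sum_{t\in A}z_{it}$. All our systems contain the following constraints on $\lambda\in\R_\ge^{\G}$, $z\in\R_\ge^{[n]\times\T}$ and $s,x,y\in\R^n$:
\begin{align}
&\sum_{k\in\G}\lambda_k=1,\qquad z_i(\T)=1 &&\forall i\in[n],\label{base1}\\
&\sum_{i\in[n]}z_{it}=\sum_{k\in\G}\lambda_kN_t(k) &&\forall t\in\T,\label{base2}\\
&\sum_{i\notin U}z_i(A)\ge\sum_{k\in\G}\lambda_k\big(N_A(k)-|U|\big)_+ &&\forall A\subseteq\T,\ U\subseteq[n],\label{base3}\\
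&y_i=1-z_{i\tO},\qquad x_i=\theta y_i+z_{i\tH}+s_i &&\forall i\in[n].\label{base4}
\end{align}
The \emph{natural lift} of a $k$-assignment with $k\in\G$ has $\lambda_k=1$, takes $z$ to be the incidence matrix of the assignment, and has $s_i=\varphi_kz_{i\tS}$. There are exponentially many inequalities~\eqref{base3}, but the construction of \citet{goemans} and \citet{kp} enforces them compactly.

\begin{lemma}\label{lem:sorting}
There is a system of size $\bigO(n\log n)$, with additional variables, that implies \eqref{base1}--\eqref{base4} and admits the natural lift of every $k$-assignment with $k\in\G$.
\end{lemma}
\begin{proof}
Keep the sign constraints and the equations. \citet{aks} construct a sorting network on $n$ inputs with $\bigO(n\log n)$ comparators. Take one copy for each $A\subseteq\T$, with a variable on each wire. For a comparator with inputs $a,b$, larger output $a'$ and smaller output $b'$, impose $a'+b'=a+b$, $a'\ge a$ and $a'\ge b$. Set input $i$ equal to $z_i(A)$. Numbering the outputs from largest to smallest, set output $j$ equal to $\sum_{k:N_A(k)\ge j}\lambda_k$. A natural lift extends to a solution by running the networks.

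In any solution, no comparator decreases the sum of the $j$ largest wire values, for any $j$. Comparing inputs with outputs gives $\sum_{i\in U}z_i(A)\le\sum_k\lambda_k\min\{|U|,N_A(k)\}$. Together with~\eqref{base2}, this is~\eqref{base3}.
\end{proof}

Given costs $u\in\R^{[n]\times\T}$, write $u\cdot z=\sum_{i,t}u_{it}z_{it}$. For $\pi,N\in\R^\T$, define
\[
\Lambda_\pi(N)=\pi\cdot N+\sum_{i\in[n]}\rho_i,\qquad\text{where }\rho_i=\min_{t\in\T}\,(u_{it}-\pi_t).
\]
This is the dual objective of the transportation problem. Thus $\Lambda_\pi(N)\le u\cdot z$ whenever $z\ge0$ has row sums $1$ and column sums $N$. Moreover, for each $k\in\K$, some $\pi$ makes $\Lambda_\pi(N(k))$ equal to the least cost of a $k$-assignment. We call such a $\pi$ \emph{optimal for $k$}. The next lemma shows that \eqref{base3} lets us use the better of two dual solutions, separately for each $k$.

\begin{lemma}\label{lem:two-duals}
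If $\lambda,z\ge0$ satisfy \eqref{base1}--\eqref{base3}, then, for all $u$, $\pi$ and $\pi'$,
\[
u\cdot z\ge\sum_{k\in\G}\lambda_k\max\big\{\Lambda_\pi(N(k)),\ \Lambda_{\pi'}(N(k))\big\}.
\]
\end{lemma}
\begin{proof}
Let $\rho$ and $\rho'$ correspond to $\pi$ and $\pi'$. Put $e_{it}=u_{it}-\pi_t-\rho_i$, $\delta=\pi'-\pi$ and $\mu=\rho-\rho'$. By \eqref{base1} and \eqref{base2},
\[
u\cdot z=e\cdot z+\sum_k\lambda_k\Lambda_\pi(N(k)).
\]
Both $e_{it}$ and $e_{it}-(\delta_t-\mu_i)=u_{it}-\pi'_t-\rho'_i$ are nonnegative, so $e_{it}\ge(\delta_t-\mu_i)_+$. For $\xi\in\R$, let $A_\xi=\{t:\delta_t>\xi\}$ and $U_\xi=\{i:\mu_i>\xi\}$. By \eqref{base3},
\[
e\cdot z\ge\int_\R\sum_{i\notin U_\xi}z_i(A_\xi)\,d\xi\ge\sum_k\lambda_k\left(\int_\R\big(N_{A_\xi}(k)-|U_\xi|\big)\,d\xi\right)_+.
\]
The last integrand vanishes for large $|\xi|$, because $N_\T(k)=n$. Its integral equals
\[
\delta\cdot N(k)-\sum_i\mu_i=\Lambda_{\pi'}(N(k))-\Lambda_\pi(N(k)),
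\]
which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:constant}
If all $k\in\G$ have the same remainder, then a system of size $\bigO(n\log n)$ serves $\G$.
\end{proposition}
\begin{proof}
Let $\varphi$ be the common remainder. Add the equations $s_i=\varphi z_{i\tS}$ to the system of Lemma~\ref{lem:sorting}. Natural lifts remain feasible. Take an affine function that is nonnegative on $X^=$. On the solutions of the system, it equals $u\cdot z$ for suitable costs $u$.

For each $k\in\G$, choose $\pi^k$ optimal for $k$. On $\G$, the vector $N(k')$ is an affine function of $k'$. Hence so is $a_k(k')=\Lambda_{\pi^k}(N(k'))$, and $a_k(k)\ge0$. Let $k^+$ be the smallest $k\in\G$ for which $a_k$ has nonnegative slope, and let $k^-$ be its predecessor in $\G$. Then $\max\{a_{k^-},a_{k^+}\}\ge0$ on $\G$. If $k^+$ has no predecessor, use $a_{k^+}$ twice. If $k^+$ does not exist, use $a_{\max\G}$ twice. In each case, Lemma~\ref{lem:two-duals} gives $u\cdot z\ge0$.
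\end{proof}

In general, all remainders are distinct, and Proposition~\ref{prop:constant} saves nothing. We next allow the remainders in a group to differ, provided that its members are far apart.

\begin{definition}\label{def:spread}
A group $\G\subseteq\K$ is \emph{spread} if there are an integer $q\ge2$ with $\theta q\ge1/2$, and an interval $[\varphi^-,\varphi^+]\subseteq[0,1]$ of length $3\epsilon>0$ with closed middle third $I$, such that
\begin{enumerate}[(i)]
\item $\varphi_k\in I$ for all $k\in\G$;
\item any $q$ consecutive integers include one with remainder at most $\varphi^-$ and one with remainder at least $\varphi^+$;
\item any two members of $\G$ differ by at least $2200q$.
\end{enumerate}
\end{definition}

To model the product $s_i=\varphi_kz_{i\tS}$, we expand $\varphi_k$ into bits and linearize each product of bits in the standard way \citep[see, e.g.,][]{glover}. We need an expansion whose coefficients have a small sum.

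\begin{lemma}\label{lem:bits}
Suppose that the remainders of $\G$ lie in an interval of length $\epsilon>0$. There are $J=\bigO(\log n)$ functions $b_j\colon\G\to\{0,1\}$, and numbers $\omega_0\in\R$ and $\omega_1,\dots,\omega_J\ge0$, such that $\sum_{j\in[J]}\omega_j\le3\epsilon$ and $\varphi_k=\omega_0+\sum_{j\in[J]}\omega_jb_j(k)$ for all $k\in\G$.
\end{lemma}
\begin{proof}
Let $b_1(k),\dots,b_\beta(k)$ be the binary digits of $k$ and $h_k$, where $\beta=2\lceil\log_2(n+1)\rceil$. The remainder $\varphi_k=d-\theta k-h_k$ is an affine function of these digits. Reduce their coefficients modulo $\epsilon/\beta$ to obtain $\omega_1,\dots,\omega_\beta\in[0,\epsilon/\beta)$. The numbers $\varphi_k-\sum_{j\in[\beta]}\omega_jb_j(k)$, for $k\in\G$, differ by multiples of $\epsilon/\beta$ and lie in an interval of length $2\epsilon$. Let $\omega_0$ be the smallest of them. Each exceeds $\omega_0$ by at most $2\beta$ units of $\epsilon/\beta$. We express this excess with $2\beta$ further bits, each with coefficient $\epsilon/\beta$.
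\end{proof}

\begin{theorem}\label{thm:spread}
Every spread group is served by a system of size $\bigO(n\log n)$.
\end{theorem}
\begin{proof}
Add variables $w_{ij}$ and the following constraints to the system of Lemma~\ref{lem:sorting}:
\begin{align}
&0\le w_{ij}\le z_{i\tS} &&\forall i\in[n],\ j\in[J],\label{bit1}\\
&\sum_{i\in[n]}w_{ij}=\sum_{k\in\G}\lambda_kb_j(k) &&\forall j\in[J],\label{bit2}\\
&s_i=\omega_0z_{i\tS}+\sum_{j\in[J]}\omega_jw_{ij} &&\forall i\in[n],\label{bit3}\\
&(\varphi^-+\epsilon)z_{i\tS}\le s_i\le(\varphi^+-\epsilon)z_{i\tS} &&\forall i\in[n].\label{bit4}
\end{align}
The size is $\bigO(n\log n)$, and natural lifts extend by $w_{ij}=b_j(k)z_{i\tS}$. Every solution has $\sum_iz_{i\tS}=1$ and $\sum_is_i=\sum_k\lambda_k\varphi_k$, and hence $x([n])=d$.

Let $\sigma$ be an affine function that is nonnegative on $X^=$, and fix a solution of the system. We prove that $\sigma(x,y)\ge0$. We shall bound $\sigma$ without loss at one member $k_0$ of $\G$, and show that at every other member there is enough slack to pay for the errors.

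\medskip\noindent\emph{Step 1: Reduced costs.}
Let $R$ be the polytope in the variables $(z,s)$ given by
\[
z\ge0,\qquad z_i(\T)=1,\qquad\varphi^-z_{i\tS}\le s_i\le\varphi^+z_{i\tS}\quad(i\in[n]),\qquad\sum_iz_{i\tS}=1,\qquad x([n])=d,
\]
where $x$ and $y$ are defined by \eqref{base4}. Our solution lies in $R$. We may therefore assume that the minimum of $\sigma$ over $R$ is $-D$ for some $D>0$.

Substitute $z_{i\tS}=z_i^-+z_i^+$ and $s_i=\varphi^-z_i^-+\varphi^+z_i^+$. This puts $R$ in standard form, with $5n$ nonnegative variables and $n+2$ equations. By linear programming duality, there are nonnegative reduced costs $r_{it}$ and $r_i^\pm$ such that
\begin{equation}\label{reduced}
\sigma+D=\sum_{i\in[n]}\Big(\sum_{t\neq\tS}r_{it}z_{it}+r_i^-z_i^-+r_i^+z_i^+\Big)
\end{equation}
whenever the equations hold, regardless of the signs of the variables. Let $r_i(\cdot)$ be the affine function with $r_i(\varphi^\pm)=r_i^\pm$. If $z_{i\tS}>0$, then $r_i^-z_i^-+r_i^+z_i^+=z_{i\tS}\,r_i(s_i/z_{i\tS})$. Since $\sigma\ge0$ on $X^=$, every $k\in\K$ and every $k$-assignment $\tau$ with special index $i$ satisfy
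\begin{equation}\label{valid}
r_i(\varphi_k)+\sum_{j\neq i}r_{j\tau(j)}\ge D.
\end{equation}

Let $(z^*,s^*)$ be a vertex of $R$ that minimizes $\sigma$, and let $k^*\in\R$ be its value of $y([n])$. Its positive variables have reduced cost zero. There are at most $n+2$ of them, so at most two indices have more than one positive variable.

We round this vertex. Choose $i^*$ with $z^*_{i^*\tS}>0$, and set $\tau^*(i^*)=\tS$. Each $j\neq i^*$ has $z^*_{j\tS}<1$, so we can choose $\tau^*(j)\neq\tS$ with $z^*_{j\tau^*(j)}>0$. Then $r_{j\tau^*(j)}=0$. Let $N^*_\tO$ and $N^*_\tH$ count the indices of types $\tO$ and $\tH$ under $\tau^*$. These counts are within $2$ of $n-k^*$ and $d-\theta k^*-s^*([n])$, respectively, and $s^*([n])\in[0,1]$. Hence every integer $k$ satisfies
\begin{equation}\label{counts}
\big|N^*_\tO-N_\tO(k)-(k-k^*)\big|\le2\qquad\text{and}\qquad\big|N^*_\tH-N_\tH(k)-\theta(k-k^*)\big|\le3.
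\end{equation}
The function $r_{i^*}$ vanishes at one of $\varphi^-,\varphi^+$ and is nonnegative at the other. Thus it is nonpositive on $[0,\varphi^-]$ or on $[\varphi^+,1]$. By Definition~\ref{def:spread}(ii),
\begin{equation}\label{cheap}
\text{any $q$ consecutive integers include some $k'$ with }r_{i^*}(\varphi_{k'})\le0.
\end{equation}

\medskip\noindent\emph{Step 2: Truncated costs.}
Let $k_0$ be a member of $\G$ closest to $k^*$, and write $\bar\varphi=\varphi_{k_0}$. Define costs in $[0,D]$ by
\[
u_{it}=\min\{r_{it},D\}\quad(t\neq\tS),\qquad u_{i\tS}=\min\{r_i(\bar\varphi),D\}.
\]
For $k\in\K$, let $\Psi(k)$ be the least $u$-cost of a $k$-assignment. For $k=k_0$, all terms in \eqref{valid} are nonnegative, so $\Psi(k_0)\ge D$. We claim that our solution satisfies
\begin{equation}\label{truncation}
\sigma(x,y)+D\ge u\cdot z-6D(1-\lambda_{k_0}).
\end{equation}
Consider $i$ with $z_{i\tS}>0$, and put $\varphi=s_i/z_{i\tS}$. By \eqref{bit4}, $\varphi\in I$. Suppose first that $r_i(\bar\varphi)\ge2D$. Since $2\varphi-\bar\varphi\in[\varphi^-,\varphi^+]$, where $r_i$ is nonnegative, we get $r_i(\varphi)\ge r_i(\bar\varphi)/2\ge u_{i\tS}$. Suppose next that $r_i(\bar\varphi)<2D$. Since $r_i(\bar\varphi\pm\epsilon)\ge0$, the slope of $r_i$ is at most $2D/\epsilon$ in absolute value. In both cases,
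\begin{equation}\label{special}
r_i^-z_i^-+r_i^+z_i^+\ge u_{i\tS}z_{i\tS}-\frac{2D}{\epsilon}\,|s_i-\bar\varphi z_{i\tS}|.
\end{equation}
This also holds when $z_{i\tS}=0$, as both sides then vanish. By \eqref{bit1}, for fixed $j$, the numbers $w_{ij}-b_j(k_0)z_{i\tS}$ are all nonnegative or all nonpositive. Therefore \eqref{bit2} and \eqref{bit3} give
\[
\sum_i|s_i-\bar\varphi z_{i\tS}|\le\sum_{j\in[J]}\omega_j\Big|\sum_k\lambda_kb_j(k)-b_j(k_0)\Big|\le3\epsilon(1-\lambda_{k_0}).
\]
Combining this with \eqref{reduced} and \eqref{special} proves \eqref{truncation}.

\medskip\noindent\emph{Step 3: Growth away from $k^*$.}
We show that
\begin{equation}\label{growth}
\Psi(k)\ge\frac{D\,|k-k^*|}{26q}\qquad\text{for all $k\in\K$ with }|k-k^*|\ge26q.
\end{equation}
Put $T=|k-k^*|$, so that $T\ge52$ and $\theta T\ge13$. Let $\tau$ be a $k$-assignment of $u$-cost $\Psi(k)$, with special index $i$. Form a directed multigraph on $\{\tO,\tL,\tH\}$ that has, for each $j\notin\{i,i^*\}$, an arc from $\tau^*(j)$ to $\tau(j)$ of weight $u_{j\tau(j)}$.

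By \eqref{counts}, outdegree minus indegree is within $3$ of $k-k^*$ at $\tO$, and within $4$ of $\theta(k-k^*)$ at $\tH$. Both imbalances have the sign of $k-k^*$, so only $\tL$ has an imbalance of the opposite sign. Flow decomposition gives a family of arc-disjoint directed paths, of which at least $T/2$ have ends $\tO$ and $\tL$, and at least $\theta T/2$ have ends $\tH$ and $\tL$. They all end at $\tL$ if $k>k^*$, and all start at $\tL$ otherwise. Their total weight is at most $\Psi(k)$. Switching the indices on one path from their types under $\tau^*$ to their types under $\tau$ moves one unit of count from its start to its end.

By \eqref{cheap}, there is an integer $k'$ on the same side of $k^*$ as $k$, with $6q\le|k'-k^*|\le7q$ and $r_{i^*}(\varphi_{k'})\le0$. By \eqref{counts} and $\theta q\ge1/2$, each of $N^*_\tO-N_\tO(k')$ and $N^*_\tH-N_\tH(k')$ is zero or has the sign of $k-k^*$. Their absolute values are at most $7q+2\le13q$ and $7\theta q+3\le13\theta q$, respectively. We can therefore turn $\tau^*$ into a $k'$-assignment $\tau'$, with special index $i^*$, by switching at most a fraction $26q/T\le1$ of the paths of each kind. Choose the lightest paths of each kind. The unswitched indices other than $i^*$ have cost zero, so
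\[
\sum_{j\neq i^*}u_{j\tau'(j)}\le\frac{26q}{T}\,\Psi(k).
\]
On the other hand, \eqref{valid} and $r_{i^*}(\varphi_{k'})\le0$ give $\sum_{j\neq i^*}r_{j\tau'(j)}\ge D$. This inequality remains true when each term is truncated at $D$, which proves \eqref{growth}.

\medskip\noindent\emph{Step 4: Combining dual solutions.}
For each $k\in\K$, some $\pi$ that is optimal for $k$ satisfies $|\pi_\tL-\pi_\tH|\le D$. To see this, take an optimal pair $(\pi,\rho)$ and raise each $\pi_t$ to $\min_i(u_{it}-\rho_i)$. The pair stays optimal because $N(k)\ge0$, and the bound holds because all costs lie in $[0,D]$.

For real $\chi$ and $\varphi\in[0,1]$, let $N(\chi,\varphi)\in\R^\T$ have entries $n-\chi$, $1$ and $d-\theta\chi-\varphi$ at $\tO$, $\tS$ and $\tH$, and total $n$. Thus $N(k)=N(k,\varphi_k)$. For $\pi$ as above, the affine function $a_\pi(\chi)=\Lambda_\pi(N(\chi,\bar\varphi))$ satisfies
\begin{equation}\label{line}
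\big|\Lambda_\pi(N(\chi,\varphi))-a_\pi(\chi)\big|\le D\qquad\text{and}\qquad\Lambda_\pi(N(k_0))=a_\pi(k_0).
\end{equation}
The matrix $z^*$ has column sums $N(k^*,s^*([n]))$. Only its column $\tS$ contributes to $u\cdot z^*$, so $u\cdot z^*\le D$. By weak duality and \eqref{line}, every such $\pi$ has $a_\pi(k^*)\le2D$.

Let $k^-$ and $k^+$ be the predecessor and successor of $k_0$ in $\G$. Let $a_-$, $a_0$ and $a_+$ be the affine functions obtained from such optimal solutions for $k^-$, $k_0$ and $k^+$. If a neighbor does not exist, use $a_0$ in its place. We have $a_0(k_0)\ge D$.

Every $k\in\G$ with $k>k_0$ satisfies $k-k^*\ge(k-k_0)/2\ge1100q$, by the choice of $k_0$ and Definition~\ref{def:spread}(iii). So, if $k^+$ exists, \eqref{growth} and \eqref{line} give
\[
a_+(k^+)\ge\frac{D(k^+-k^*)}{26q}-D\ge2D+\frac{D(k^+-k^*)}{52q}.
\]
Since $a_+$ is affine and $a_+(k^*)\le2D$, it follows that $a_+(k)\ge2D+D(k-k^*)/(52q)$ for all $k\ge k^+$. The same argument applies on the other side. With $\mu=D/(312q)$, we obtain, for $k\in\G$,
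\[
a_+(k)\ge D+3\mu|k-k_0|\quad\text{if }k>k_0,\qquad a_-(k)\ge D+3\mu|k-k_0|\quad\text{if }k<k_0.
\]
Let $G=\max\{a_0,a_+\}$ if the slope of $a_0$ is at most $-\mu$. Let $G=\max\{a_0,a_-\}$ if it is at least $\mu$. Otherwise, let $G$ be the average of these two maxima. In all three cases, $G(k)\ge D+\mu|k-k_0|$ on $\G$. In particular, $G(k_0)\ge D$, and $G(k)\ge8D$ for $k\neq k_0$, because $2200/312>7$.

Apply Lemma~\ref{lem:two-duals} to the pair of dual solutions that defines $G$, or average it over the two pairs in the third case. With \eqref{line}, this yields
\[
u\cdot z\ge\sum_{k\in\G}\lambda_kG(k)-D(1-\lambda_{k_0})\ge D+6D(1-\lambda_{k_0}).
\]
By \eqref{truncation}, $\sigma(x,y)\ge0$.
\end{proof}

\section{Perfect formulations for a given ratio of the bounds}\label{sec:ratio}
It remains to cover $\K$ by few groups of the two kinds above. We regard remainders as points of the circle $\R/\Z$ and use a classical equidistribution property.

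\begin{lemma}\label{lem:equidistribution}
Let $p/q$ be a convergent of $\theta$. Among any $q$ consecutive integers, at most $\xi q+3$ have their remainder in a given arc of length $\xi$. If $q\ge3$, at least one has its remainder in a given open arc of length $3/q$.
\end{lemma}
\begin{proof}
We have $|\theta-p/q|\le1/q^2$. For $0\le j<q$, the remainder $\varphi_{k+j}$ is therefore at distance less than $1/q$ from $\varphi_k-jp/q$ on the circle. Since $p$ and $q$ are coprime, the latter points form a grid with spacing $1/q$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:cover}
The set $\K$ is a union of $\bigO(\kappa\log n)$ groups, each of which is spread or has a constant remainder.
\end{lemma}
\begin{proof}
Let $j^*$ be the largest index with $q_{j^*}\le\max\{\nu,1\}$, and write $\bar q=q_{j^*}$. Consider each $\epsilon\in\{1/8,1/16,\dots\}$ with $\epsilon\ge3/\bar q$. There are at most $\log_2n$ such values. Let $I$ be one of $[2\epsilon,3\epsilon]$ and $[3\epsilon,4\epsilon]$, or the image of one of these under $\varphi\mapsto1-\varphi$. The interval $[\varphi^-,\varphi^+]$ with middle third $I$ lies in $[\epsilon,1-\epsilon]$.

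Let $q=q_j$ be the first denominator with $q_j\ge3/\epsilon$. Then $24\le q\le\bar q\le\nu$ and $q_{j-1}<3/\epsilon$. Consequently,
\[
\epsilon q<3q_j/q_{j-1}\le3\kappa.
\]
Coprimality gives $p_j\ge1$, so $\theta q\ge1-1/q\ge1/2$. Lemma~\ref{lem:equidistribution}, applied to the arcs $(0,3/q)$ and $(1-3/q,1)$, gives condition~(ii) of Definition~\ref{def:spread}.

By the same lemma, any $2200q$ consecutive integers include at most $M=2200\lceil3\kappa+3\rceil$ integers with remainder in $I$. List $\{k\in\K:\varphi_k\in I\}$ in increasing order and distribute it cyclically among $M$ groups. Members of the same group then differ by at least $2200q$, so each nonempty group is spread. Over all $\epsilon$ and $I$, this gives $\bigO(\kappa\log n)$ groups.

The uncovered values of $k$ have remainders within $12/\bar q$ of $0$ on the circle. Indeed, the smallest $\epsilon$ used is less than $6/\bar q$, and if none is used, then $\bar q<24$. If $j^*$ is the last index, then $\theta=p_{j^*}/\bar q$. Distinct remainders are then at least $1/\bar q$ apart, so at most $25$ groups with constant remainder cover the rest. Otherwise, $q_{j^*+1}>\nu$, and so $\nu/\bar q\le\kappa$. Since $|\K|\le\nu+1$, at most $\kappa+2$ blocks of $\bar q$ consecutive integers cover $\K$. By Lemma~\ref{lem:equidistribution}, each block contains at most $27$ uncovered values. We make each of them a group by itself.
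\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0\le\ell<c$, and let $\kappa$ be given by \eqref{kappa}. For every $d>0$, each of $X^\ge$, $X^\le$ and $X^=$ has a perfect formulation of size $\bigO(n\kappa\log^2n)$. For some $d>0$, every perfect formulation of each of them has size at least $n\kappa/32$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:constant} and Theorem~\ref{thm:spread}, each group of Lemma~\ref{lem:cover} is served by a system of size $\bigO(n\log n)$. By \eqref{union}, the convex hull of their projections and $V_*$ equals $\conv(X^=)$. The upper bound follows from \eqref{balas} and Lemma~\ref{lem:equality}. The lower bound is Theorem~\ref{thm:ratio-lower}.
\end{proof}

We illustrate the theorem with integer bounds. The sizes below refer to the worst right-hand side.
\begin{enumerate}[(a)]
\item For $(\ell,c)=(n,2n)$, we have $\kappa=1$, and the size is nearly linear. For $(\ell,c)=(n,2n+1)$, the denominators are $1,1,n+1$. Hence $\kappa=\nu>n/2$, and the size is $\Theta(n^2)$.
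\item For consecutive Fibonacci numbers $\ell<c$, we have $\kappa\le3$. The size is $\bigO(n\log^2n)$, however large the bounds are.
\item For $\ell=1$ and $c=\lceil n^\beta\rceil+1$ with fixed $\beta\in[0,1]$, we have $\kappa=\Theta(n^\beta)$. The size is $n^{1+\beta+o(1)}$, so every exponent between $1$ and $2$ occurs.
\end{enumerate}
Finally, we show that large formulations are needed only for a small share of the integer bounds.

\begin{corollary}
Let $c$ be a positive integer. For all but a fraction $\bigO(1/\log n)$ of the values $\ell\in\{0,\dots,c-1\}$, the sets $X^\ge$, $X^\le$ and $X^=$ have perfect formulations of size $\bigO(n\log^4n)$ for every $d>0$. The implied constants do not depend on $c$.
\end{corollary}
\begin{proof}
Let $T\ge1$, and suppose that $\kappa>T$. Then $q_{j+1}>Tq_j$ and $\nu>q_j$ for some $j$. By \eqref{convergent} and \eqref{alpha}, there are integers $\alpha\in[2n]$ and $\eta$ with
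\[
\eta\equiv\alpha\ell\pmod c\qquad\text{and}\qquad0<|\eta|\le\frac{2c}{T\alpha}.
\]
Fix $\alpha$, and let $g=\gcd(\alpha,c)$. As $\eta$ is a nonzero multiple of $g$, it takes at most $4c/(T\alpha g)$ values. Each of them leaves $g$ choices for $\ell$. Summing over $\alpha$, at most $4c(1+\ln(2n))/T$ values of $\ell$ have $\kappa>T$. Take $T=(\log_2n)^2$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and further research}\label{sec:conclusion}
With one constraint and uniform bounds, the smallest perfect formulation has size $\Theta(n^2)$ in the worst case, for both covering and packing. For given bounds, the worst case over the right-hand side is $n\kappa$ up to a factor $\bigO(\log^2n)$, and $\kappa$ can be read off a continued fraction. The quadratic formulation is simple. The formulation of Section~\ref{sec:ratio} has large constants, and we make no claim about its practical use.

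We leave three questions open. The first is whether the factor $\log^2n$ can be removed; one logarithm comes from the size of each subsystem, and the other from the number of intervals in Lemma~\ref{lem:cover}. The second is to determine the size for each individual right-hand side. The third is whether semidefinite formulations can be substantially smaller on the instance of Theorem~\ref{thm:quadratic-lower}.

\end{document}
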